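# Exact Linear Programs for Protein Threading: The Optimal Size Exponent for Every Interaction Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Li and Xu showed that the quadratic-size linear program behind the threading server RAPTOR is integral when the template has no pairwise interactions. We determine how large an exact linear program must be when interactions are present. We fix the interaction graph $H$, give each core $n$ possible positions, allow arbitrary score tables, and require the constraints to be independent of the scores. The smallest exact program then has size $n^{\tau(H)}$ up to a polylogarithmic factor, where $\tau(H)$ is a computable rational number. The lower bound is unconditional. The upper bound also covers gap scores obtained by aligning loops of bounded length under affine penalties. The exponent need not be an integer: for one graph on six cores the optimal size is $\Theta(n^{9/2})$, whereas tree decomposition gives $n^5$. Every rational fractional part occurs. Quadratic size is possible exactly when the sets of interactions spanning the loops form a laminar family, and otherwise at least cubic size is necessary.

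**Keywords:** Protein Threading, Linear Program, Extension Complexity, Lower Bound, Treewidth

## 1 Introduction and Previous Work

Threading predicts the fold of a protein by placing the cores of a known template, in order, along a query sequence. With pairwise interactions and variable gaps, finding the best placement is NP-hard [Akutsu & Miyano, 1999]. RAPTOR [Xu *et al.*, 2003] solves the problem by integer programming. Xu, Li and Xu [Xu *et al.*, 2004] proved that its linear relaxation is integral for templates without interactions, and observed integral optima on about 99 percent of real instances. We ask how far their integrality theorem can be extended if arbitrary cutting planes and extra variables are allowed.

To our knowledge, the best general answer has come from tree decomposition. Suppose that the contact map graph $G$ has treewidth $\mathrm{tw}(G)$ and that each core has $n$ positions. Then dynamic programming uses $O(n^{\mathrm{tw}(G)+1})$ states [Xu *et al.*, 2005], and there is an exact linear program of the same size [Kolman & Koutecký, 2015]. Lower bounds on linear programs in terms of treewidth are known for unordered problems with binary variables [Aboulker *et al.*, 2019, Faenza *et al.*, 2022].

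The graph $G$, however, has an edge between every two consecutive cores, because the gap score is handled like any other pairwise score. This discards the structure of the order constraint. Order constraints have been exploited in database queries [Abo Khamis *et al.*, 2020] and in pattern detection for ordered graphs [Ducoffe *et al.*, 2023], but those results do not determine the size of a linear program. We find the exact exponent under the following assumptions.

(1) The template has cores $1,\dots,M$, with $M\ge2$. The *offset* $a_i\in\{0,\dots,n-1\}$ counts the sequence residues before core $i$ that are aligned to no core. An *alignment* is a vector $a_1\le\dots\le a_M$. *Gap* $r$ lies between cores $r$ and $r+1$.

(2) The *interaction graph* $H$ joins the pairs of cores that interact. The contact map graph $G$ is $H$ together with the *backbone edges* $(r,r+1)$. The score to be minimized is
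$$\sum_i S_i(a_i)+\sum_{(i,j)\in E(H)}S_{ij}(a_i,a_j)+\sum_r g_r(a_r,a_{r+1}),$$
where $S_i$ and $S_{ij}$ are arbitrary tables. Edges are written $(i,j)$ with $i<j$.

(3) Each gap score $g=g_r$ is *$\rho$-separable* for a constant $\rho$. That is, for every $z$ we are given functions $L_{z,\sigma}$ and $R_{z,\sigma}$, $1\le\sigma\le\rho$, such that
$$g(a,b)=\min_\sigma\big(L_{z,\sigma}(a)+R_{z,\sigma}(b)\big)\qquad\text{whenever } a<z\le b.\tag{1}$$

RAPTOR computes its gap scores by dynamic programming. The usual affine-gap alignment of a template loop of length $\ell$ satisfies assumption (3) with $\rho\le3(\ell+1)$. Indeed, a path from column $a$ to column $b$ of the alignment table visits one of the states in column $z$.

Let $x_i(a)$ indicate that $a_i=a$. For $(i,j)\in E(H)$, let $y_{ij}(a,b)=x_i(a)x_j(b)$.

**Definition 1.** *The threading polytope $P(H,n)$ is the convex hull of the vectors $(x,y)$ of all alignments. An exact program for a polytope $P$ is a system of linear equations and inequalities whose solution set has $P$ as an affine image. Its size is the number of inequalities. The least possible size is the extension complexity $\mathrm{xc}(P)$.*

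Any integral strengthening of RAPTOR's formulation is an exact program for $P(H,n)$. We define a rational number $\tau(H)$, the *threading width*, and prove in Theorem 1 that for every fixed $H$,
$$\Omega\big(n^{\tau(H)}\big)\le \mathrm{xc}\big(P(H,n)\big)\le O\big(n^{\tau(H)}\log^M n\big).$$
Theorem 2 lists all graphs for which quadratic size suffices. Theorem 3 constructs graphs with fractional exponents, and Theorem 4 compares $\tau(H)$ with $\mathrm{tw}(G)+1$.

The closest earlier idea is due to [Abo Khamis *et al.*, 2022]. They turn intersection joins into disjunctions of equality joins on binary prefixes, and they give a converse reduction. Our Lemmas 2 and 3 follow the same plan. Their width is measured against the number of tuples in a database. In threading, all pieces of an offset share a budget of $\log n$ bits, and fractional exponents arise from the worst division of that budget. We also need a lower bound for unordered problems. We derive it by the lifting method of [Chan *et al.*, 2016, Lee *et al.*, 2015].

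The rest of the paper has four parts. Section 2 proves the two bounds and settles the quadratic case. Section 3 compares the optimal programs with tree decomposition. Section 4 states the limits of the results and some open questions. The appendix proves the unordered lower bound.

## 2 Theoretical Analysis

Two consecutive offsets share some leading digits and then differ at one digit, after which the order constraint places no condition on them. We classify alignments by the positions of these first differences. Within one class, threading becomes an unordered problem on digits. We show that the hardest class determines the size of the best linear program.

### 2.1 Decomposition by Shapes

**Definition 2.** *A shape is a pair $(q,d)$ with $q\ge1$ an integer and $d\in\{0,\dots,q\}^{M-1}$. For a level $t\in\{1,\dots,q\}$, a $t$-block is a maximal interval of cores in which every inner gap $r$ has $d_r<t$.*

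**Definition 3.** *The shape graph $\Gamma(q,d)$ has a vertex $(t,I)$ for every level $t$ and every $t$-block $I$. The chain $C_i$ of core $i$ consists of the $q$ vertices $(t,I)$ with $i\in I$. Two vertices are adjacent if both lie in one chain, or both lie in $C_i\cup C_j$ for some $(i,j)\in E(H)$.*

**Definition 4.** *The threading width of $H$ is*
$$\tau(H)=\sup_{(q,d)}\frac{\mathrm{tw}(\Gamma(q,d))+1}{q}.$$

For $q=1$, the shape graphs arise from $H$ by contracting intervals. They are interval minors of $H$ in the sense studied by [Bourneuf *et al.*, 2025]. We often use the fact that every clique of a graph lies in some bag of any tree decomposition.

**Lemma 1.** *The supremum in Definition 4 is attained. In particular $\tau(H)$ is rational, and it is computable from $H$.*

*Proof.* Fix an ordering of the gaps, and consider the shapes in which $d$ is nondecreasing in that ordering. For $0\le j<M$, let $\Pi_j$ be the partition of the cores into intervals whose inner gaps are the first $j$ gaps of the ordering. The blocks of each level form one of these partitions. Let $\lambda_j$ count the levels that use $\Pi_j$. Every nonzero vector $\lambda$ of nonnegative integers occurs, and $q=\sum_j\lambda_j$.

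Let $\Gamma_0$ be the shape graph with all $\lambda_j=1$, and give weight $\lambda_j$ to its vertices from $\Pi_j$. Then $\Gamma(q,d)$ arises by replacing each vertex of weight $w$ by a clique of $w$ twins. We claim that $\mathrm{tw}(\Gamma(q,d))+1$ is the minimum, over tree decompositions of $\Gamma_0$, of the largest weight of a bag.

In one direction, replace each vertex by its twins. In the other, start from a decomposition of $\Gamma(q,d)$, and put a vertex of $\Gamma_0$ in every bag that contains all its twins. Vertices of weight zero go in every bag. The result is a tree decomposition, because each twin class and each union of two adjacent classes is a clique.

Thus $(\mathrm{tw}(\Gamma(q,d))+1)/q$ is a finite minimum of finite maxima of integer linear forms in $\lambda/q$. Maximizing it over the simplex amounts to solving finitely many rational linear programs. The maximum is therefore attained at a rational point, which comes from a shape. There are finitely many orderings of the gaps, so the lemma follows. ∎

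We now build the linear program. Each shape receives its own tree decomposition.

**Lemma 2.** *Let $n\ge2$ and $q=\lceil\log_2n\rceil$. There is an exact program for $P(H,n)$ of size at most*
$$Mq\,\big(\rho(q+1)\big)^{M-1}(2n)^{\tau(H)}.$$
*Every threading instance with $\rho$-separable gap scores is solved by minimizing a linear function over this program.*

*Proof.* Number the bits of an offset from $1$, the least significant, to $q$. Assign to an alignment the shape in which $d_r$ is the highest bit where $a_r$ and $a_{r+1}$ differ, with $d_r=0$ if they are equal. All cores of a $t$-block have the same bit $t$. The alignment is therefore a 0/1 labeling of $\Gamma(q,d)$ in which $C_i$ spells $a_i$.

Conversely, a labeling gives an alignment of shape $(q,d)$ exactly when:

- every chain spells a number less than $n$;
- whenever $d_r>0$, the level-$d_r$ vertex of $C_r$ has label 0 and that of $C_{r+1}$ has label 1.

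These are conditions on individual chains.

Take an optimal tree decomposition of $\Gamma(q,d)$ with at most $Mq$ bags. For each bag, introduce a nonnegative variable for each labeling that satisfies the conditions on the chains contained in that bag. A bag has at most $2^{q\tau(H)}\le(2n)^{\tau(H)}$ variables. Require adjacent bags to have equal total mass and equal marginals on their intersection. If the mass is positive, we can root the tree and sample each bag conditionally on its parent. This produces a distribution on alignments of shape $(q,d)$ with the prescribed bag marginals, up to normalization.

Make one copy of this system for every $d$ and every $\sigma\in\{1,\dots,\rho\}^{M-1}$. Require the masses of the copies to sum to 1. In each copy, read $x_i$ from a bag containing $C_i$ and $y_{ij}$ from a bag containing $C_i\cup C_j$, and then sum over the copies. The image is $P(H,n)$, and the size is as stated.

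It remains to express the gap scores. If $d_r=0$, charge $g_r(a_r,a_r)$ to $C_r$. Otherwise let $z$ consist of the common bits above $d_r$, followed by a one and then zeros. We have $a_r<z\le a_{r+1}$, and within a copy either offset alone determines $z$. Charge $L_{z,\sigma_r}(a_r)$ to $C_r$ and $R_{z,\sigma_r}(a_{r+1})$ to $C_{r+1}$. These charges are linear in the bag variables. By Equation (1), their minimum over $\sigma$ is the total gap score of the alignment. ∎

Dynamic programming over the same decompositions solves threading on a fixed $H$ in $n^{\tau(H)}\log^{O(1)}n$ arithmetic operations.

### 2.2 A Matching Lower Bound

We next show that every exact program must pay for every shape.

**Definition 5.** *For a graph $\Gamma$ and an integer $N$, encode each labeling $\xi:V(\Gamma)\to\{1,\dots,N\}$ by the indicators of its vertex labels and of its label pairs on edges. The marginal polytope $Q(\Gamma,N)$ is the convex hull of these vectors.*

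**Lemma 3.** *If $(q,d)$ is a shape and $n\ge(MN)^q$, then $Q(\Gamma(q,d),N)$ is a linear image of a face of $P(H,n)$.*

*Proof.* Write offsets in base $MN$. To a vertex $v=(t,I)$ whose block begins at core $i$, assign the digit range
$$J_v=\{(i-1)N,\dots,iN-1\}.$$
Call an offset *admissible* for a core if it is less than $(MN)^q$ and, for each vertex $v=(t,I)$ in the chain of that core, digit $t$ lies in $J_v$. Setting $x_i(a)=0$ for all inadmissible offsets defines a face $F_{q+1}$.

For $t=q,\dots,1$, let $F_t$ be the convex hull of the alignments in $F_{t+1}$ whose digit $t$ is constant on every $t$-block. We check that $F_t$ is a face of $F_{t+1}$. Suppose $d_r<t$. Cores $r$ and $r+1$ share a block at every level above $t$, so on $F_{t+1}$ their higher digits agree. The order constraint then gives
$$\operatorname{digit}_t(a_{r+1})-\operatorname{digit}_t(a_r)\ge0 .$$
This inequality is linear in $x$, and $F_t$ is obtained by making all such inequalities tight.

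An alignment in $F_1$ is determined by one digit from $J_v$ for every vertex $v$. Conversely, every such choice gives an alignment. If $d_r=0$, then $a_r=a_{r+1}$. If $d_r>0$, the digits above level $d_r$ agree, and at that level the range of core $r$ lies below the range of core $r+1$.

Hence the vertices of $F_1$ correspond to all labelings of $\Gamma(q,d)$ with $N$ labels. Each vertex or edge of this graph lies in some $C_i$ or in some $C_i\cup C_j$ with $(i,j)\in E(H)$. Its indicators are therefore sums of $x$ or $y$ variables. ∎

The next lemma involves no order constraints. It is proved in the appendix.

**Lemma 4.** *For every fixed graph $\Gamma$, $\mathrm{xc}(Q(\Gamma,N))=\Omega(N^{\mathrm{tw}(\Gamma)+1})$.*

**Theorem 1.** *For every interaction graph $H$ there are constants $c_H,c'_H>0$ such that, for all $n\ge2$,*
$$c_H\,n^{\tau(H)}\le \mathrm{xc}(P(H,n))\le c'_H\,n^{\tau(H)}\log^M n .$$

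*Proof.* The upper bound is Lemma 2. For the lower bound, choose a shape that attains $\tau(H)$, and let $N=\lfloor n^{1/q}/M\rfloor$. Taking a face or a linear image cannot increase extension complexity. Lemmas 3 and 4 therefore give
$$\mathrm{xc}(P(H,n))=\Omega(N^{q\tau(H)})=\Omega(n^{\tau(H)}).$$
Decreasing $c_H$ covers the finitely many small values of $n$. ∎

### 2.3 The Case of Quadratic Size

For a fixed template, RAPTOR's formulation has size $O(n^2)$. We now find all graphs that admit an exact program of this size. For a gap $r$, let
$$E_r=\{(i,j)\in E(H): i\le r<j\}.$$
Call $H$ *laminar* if any two of these sets are disjoint or nested.

**Theorem 2.** *If $H$ is laminar, then $\mathrm{xc}(P(H,n))\le2(M-1)n^2$, and so $\tau(H)\le2$. Otherwise $\tau(H)\ge3$, and every exact program has size $\Omega(n^3)$.*

*Proof.* Suppose $r<r'$ and the sets $E_r\setminus E_{r'}$, $E_{r'}\setminus E_r$ and $E_r\cap E_{r'}$ are all nonempty. Take $q=1$, with $d=1$ on these two gaps and $d=0$ elsewhere. The shape graph is a triangle, so $\tau(H)\ge3$.

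For laminar $H$ we use induction on $M$. If $M=2$, the polytope has at most $n^2$ vertices, and the bound follows. For $M\ge3$ there are two cases.

*Case 1: some core $k$ with $1<k<M$ has no edge $(i,j)$ with $i<k<j$.* Take the programs for cores $1,\dots,k$ and for cores $k,\dots,M$, and identify their variables $x_k$. Distributions on the two parts can be combined conditionally on $a_k$. The combined program is therefore exact, and the sizes add.

*Case 2: there is no such core.* Consecutive sets $E_r$ intersect, so by laminarity one set $E_p$ contains every edge. Cores $1$ and $M$ both have an edge. We claim that one of them has only one.

Suppose that core 1 has edges $(1,j)$ and $(1,j')$ with $j<j'$. The set $E_j$ contains the second edge but not the first, so $E_j\subseteq E_1$. Every edge $(i,M)$ satisfies $i\le p<j$ and thus belongs to $E_j$. This forces $i=1$, which proves the claim.

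By symmetry, assume that $(i,M)$ is the only edge at core $M$. Since Case 1 does not apply, $i<M-1$. Form $H'$ by deleting core $M$ and adding $(i,M-1)$ if it is absent. The edges $(i,M)$ and $(i,M-1)$ span the same gaps among $1,\dots,M-2$, so $H'$ is laminar.

Extend the program for $H'$ by variables $y_{iM}(a,b)\ge0$, the equations $x_M(b)=\sum_a y_{iM}(a,b)$, and the constraints
$$\sum_{b\le z}y_{iM}(a,b)\le\sum_{b\le z}y_{i,M-1}(a,b)\qquad\text{for all }a,z,\tag{2}$$
with equality for $z=n-1$. This adds at most $2n^2$ inequalities, all valid for alignments.

Given a feasible point, choose a random alignment of the first $M-1$ cores that realizes its part in $P(H',n)$. Condition on $a_i=a$. By (2), the distribution $y_{iM}(a,\cdot)/x_i(a)$ stochastically dominates the conditional distribution of $a_{M-1}$. The quantile coupling therefore supplies $a_M\ge a_{M-1}$ with the required distribution. Hence the program is exact. ∎

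A family of nested interactions, as in an antiparallel hairpin, is laminar. So is a succession of such hairpins. The parallel arrangement $(1,4),(2,5),(3,6)$ is not laminar, as $E_2$ and $E_4$ show. For this template, no set of $o(n^3)$ cutting planes makes RAPTOR's formulation integral, even with extra variables.

## 3 Efficiency Compared with Tree Decomposition

In this section we evaluate $\tau$ on particular graphs. Table 1 summarizes the comparison.

**Table 1.** Size exponents of exact programs.

| Interaction graph $H$ | Tree decomposition, $\mathrm{tw}(G)+1$ | Optimum, $\tau(H)$ |
|---|---|---|
| No edges | 2 | 1 |
| Nested edges, not all on the backbone | 3 | 2 |
| $H_{1,2}$ of Theorem 3 | 5 | 9/2 |
| Graphs of Theorem 4(c) | at least $(1/3-o(1))M$ | $(1/4+o(1))M$ |

The following lemma is our tool for upper bounds.

**Lemma 5.** *Fix a shape $(q,d)$. Let $G'$ arise from $G$ by subdividing once some backbone edges that are not in $H$. Give the new vertex on gap $r$ the chain $C_r\cap C_{r+1}$, which has size $q-d_r$. Replacing every vertex by its chain turns a tree decomposition of $G'$ into one of $\Gamma(q,d)$.*

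*Proof.* Every edge of $\Gamma(q,d)$ is covered, because $H\subseteq G'$. A vertex $(t,I)$ belongs exactly to the chains of the cores in $I$ and of the subdivided gaps inside $I$. These form a path in $G'$, so the bags containing them form a subtree. ∎

For example, suppose $H$ has no edges. Subdivide every gap, and put each core in a bag with its neighboring gap vertices. Each resulting bag has size $q$, so $\tau(H)=1$.

### 3.1 Fractional Exponents

Let $s\ge2$ and $1\le c\le s$ be integers. The graph $H_{c,s}$ has cores $U=\{u_1,\dots,u_s\}$ and $V=\{v_1,\dots,v_s\}$, and two further sets $A,A'$ of $c$ cores each. Their order along the template is
$$A,\ v_1,\ u_1,u_2,\dots,u_s,\ v_s,v_{s-1},\dots,v_2,\ A' .$$
Both $A\cup V$ and $A'\cup V$ are cliques. Each $u_r$ is adjacent to $v_r$ and to all of $A\cup A'$. There are no other edges. The only backbone edges missing from $H_{c,s}$ are the $s-1$ edges inside $U$.

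**Theorem 3.** *We have*
$$\tau(H_{c,s})=2c+s+1-\frac cs .$$
*Thus every rational number in $[0,1)$ is the fractional part of an optimal exponent. For the six-core graph $H_{1,2}$, $\mathrm{xc}(P(H_{1,2},n))=\Theta(n^{9/2})$.*

*Proof.* We begin with the upper bound on $\tau$. Fix a shape, and let $\mu q$ be the largest value of $d$ on the gaps inside $U$. We apply Lemma 5 to two decompositions.

The first has the bags $A\cup V\cup U$ and $A'\cup V\cup U$. The size of the union of the chains of $U$ is $q$ plus the sum of $d$ over the gaps inside $U$. Each resulting bag therefore has size at most
$$\big(c+s+1+(s-1)\mu\big)q.\tag{3}$$

For the second, subdivide the gap between $u_r$ and $u_{r+1}$ by a vertex $e_r$, for each $r<s$. Let $e_j$ lie on a gap that attains $\mu q$. Put
$$X=A\cup A'\cup V\cup\{e_j\},$$
and let $X_r$ consist of $A\cup A'$, the core $u_r$, its neighbors among the $e$ vertices, and

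- $v_1,\dots,v_r$ if $r\le j$;
- $v_r,\dots,v_s$ if $r>j$.

Then $X_1,\dots,X_j,X,X_{j+1},\dots,X_s$ is a path decomposition. Each $X_r$ has at most $2c+s$ cores, and the chains of its gap vertices lie in $C_{u_r}$. The chain of $e_j$ has size $(1-\mu)q$. Each resulting bag therefore has size at most
$$(2c+s+1-\mu)q.\tag{4}$$

Use (3) when $\mu\le c/s$ and (4) otherwise. This gives $\tau\le2c+s+1-c/s$.

For the lower bound, take $q=s$, with $d=c$ inside $U$ and $d=s$ elsewhere. The vertices of the shape graph split into five sets:

- the chains of $A$ and of $A'$, forming sets $\hat A$ and $\hat A'$ of size $cs$ each;
- the chains of $V$, forming a set $\hat V$ of size $s^2$;
- the set $T$ of $s-c$ vertices common to all chains of $U$;
- the set $\hat U$ of the other $cs$ vertices in those chains.

The set $\hat A\cup\hat A'$ is completely joined to $R=\hat V\cup T\cup\hat U$. In a chordal supergraph one of these two sets is a clique, since otherwise there is an induced four-cycle. If $R$ is a clique, so is $R\cup\hat A$. If $\hat A\cup\hat A'$ is a clique, so is $\hat A\cup\hat A'\cup\hat V\cup T$. Both cliques have $2cs+s^2+s-c$ vertices. Treewidth plus one is the least clique number of a chordal supergraph, so dividing by $q=s$ proves the formula.

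For $H_{1,2}$ it remains to remove the logarithmic factor from the upper bound. Cut the offsets into $O(\sqrt n)$ intervals of length $O(\sqrt n)$.

First consider the alignments in which $u_1$ and $u_2$ fall in the same interval. This pair has $O(n^{3/2})$ states, so each bag of the first decomposition has $O(n^{9/2})$ states.

Next fix an interval, and consider the alignments with $u_1$ inside it and $u_2$ beyond it. These two conditions on single cores imply the order constraint between them. All other order constraints lie on edges of $H_{1,2}$. That graph has a decomposition with central bag $A\cup A'\cup V$ and two further bags $A\cup A'\cup\{u_r,v_r\}$. This gives $O(n^4)$ states per interval.

Combining these systems as in Lemma 2 gives total size $O(n^{9/2})$. ∎

The contact map graph of $H_{1,2}$ is the octahedron, which has treewidth 4. The optimal program is thus smaller than the tree decomposition program by a factor of order $\sqrt n$.

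### 3.2 Large Templates

The saving in the exponent can grow linearly with the number of cores. On the other hand, it never exceeds a factor polylogarithmic in the treewidth.

**Theorem 4.**

*(a) With $k=\mathrm{tw}(G)$, we have $\Omega(k/\operatorname{polylog}k)\le\tau(H)\le k+1$.*

*(b) Along any sequence of graphs with $\mathrm{tw}(H)=o(M)$, we have $\tau(H)\le M/4+o(M)$.*

*(c) There is such a sequence with $\tau(H)\ge M/4$ and $\mathrm{tw}(G)\ge M/3-o(M)$.*

*Proof.* (a) The upper bound is Lemma 5 with $G'=G$. For the lower bound we use the following theorem [Chekuri & Chuzhoy, 2015]. A graph of treewidth $k$ contains a subdivision $F$ of a graph $F_0$ that has maximum degree at most 3, has $k^{O(1)}$ vertices, and has treewidth $\Omega(k/\operatorname{polylog}k)$.

Apply this to $G$, and call the vertices of $F_0$ *branch vertices*. Number the backbone edges of $F$ that meet a branch vertex as $1,\dots,p$, from left to right. Then $p=k^{O(1)}$. Let $q=\lfloor\log_2(p+1)\rfloor+2$, and define $d$ as follows:

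- the $j$th numbered edge gets $1+\nu(j)$, where $2^{\nu(j)}$ is the largest power of 2 dividing $j$;
- every other backbone edge of $F$ gets $0$;
- every backbone edge outside $F$ gets $q$.

Contracting the 1-blocks in $F$ only shortens subdivided paths. Each remaining edge either belongs to $H$ or is numbered. An edge of $H$ joins two level-1 vertices of $\Gamma(q,d)$.

For a numbered gap $r$, the vertex at level $d_r+1$ in $C_r\cap C_{r+1}$ is adjacent to both level-1 ends. Different numbered gaps give different such vertices, because between two gaps with equal value there is one with larger value. Hence $\Gamma(q,d)$ contains a subdivision of $F_0$. Since $q=O(\log k)$, the bound follows.

(b) Fix an integer $K\ge2$. There is a set $Z$ of at most $K(\mathrm{tw}(H)+1)$ cores such that each component of $H-Z$ has at most $M/K$ cores. To find it, root an optimal decomposition of $H$. Repeatedly take a lowest bag whose subtree contains more than $M/K$ remaining cores, add that bag to $Z$, and discard the cores of the subtree.

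Fix a shape. Give each component of $H-Z$ an independent uniform slot in $\{1,\dots,K\}$. Put $(t,I)$ in bag $j$ if $I$ meets $Z$, or if $j$ lies between the smallest and the largest slot in $I$, inclusive. This is a path decomposition of $\Gamma(q,d)$. At most $q|Z|$ vertices have blocks that meet $Z$. Let $Y_j$ count the other vertices of bag $j$.

In expectation, at most $qM/K$ of these have a core in slot $j$. Now consider a block $I$ that avoids $Z$ and meets $h$ components. Let $\alpha$ and $\beta$ be the probabilities that a slot is below $j$ and above $j$. The block has slots on both sides of $j$, and none equal to $j$, with probability
$$(\alpha+\beta)^h-\alpha^h-\beta^h\le1-2^{1-h}\le h/4\le|I|/4 .$$
The block sizes sum to $qM$, so $\mathbb E\,Y_j\le qM(1/4+1/K)$.

Changing the slot of a component $D$ changes $Y_j$ by at most $q|D|$, and $\sum_D|D|^2\le M^2/K$. McDiarmid's inequality gives
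$$\Pr[Y_j\ge\mathbb E\,Y_j+\varepsilon qM]\le e^{-2\varepsilon^2K}.$$
Take $\varepsilon=\sqrt{(\ln K)/K}$ and apply a union bound over the $K$ bags. We obtain
$$\tau(H)\le M\Big(\frac14+\frac1K+\sqrt{\frac{\ln K}{K}}\Big)+K(\mathrm{tw}(H)+1).$$
Letting $K$ grow slowly proves (b).

(c) Let $K$ be even. Concatenate all $K^K$ words of length $K$ over $K$ colors, and use the result to color $M=K^{K+1}$ cores. Let $H$ join the cores of equal color. Then $\mathrm{tw}(H)=M/K-1=o(M)$.

We use the following observation twice. Suppose a graph has a designated clique for each color. In any tree decomposition, assign each color to a bag containing its clique. Choose a bag $X$ whose removal leaves at most $K/2$ colors in each component of the tree. Group the colors into classes by these components, with a separate class for each color assigned to $X$. Every class has at most $K/2$ colors. Moreover, vertices outside $X$ that come from cliques in different classes are distinct and nonadjacent.

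First take $q=1$ with blocks $\{1,2\},\{3,4\},\dots$. The blocks containing a given color form a clique of the shape graph. Every ordered pair of colors occurs equally often, so at least half of the $M/2$ blocks have colors from different classes. All such blocks lie in $X$. Hence $\tau(H)\ge M/4$.

Next apply the observation to $G$. Now $X$ meets every backbone edge whose ends are in different classes. Scan a uniformly random word, starting at position 1. At position $i<K$, test whether positions $i$ and $i+1$ are in different classes. If they are, select this edge and move to $i+2$. Otherwise move to $i+1$.

Each test succeeds with conditional probability at least $1/2$. With $T$ tests and $S$ successes, we have $T+S\ge K-1$ and $\mathbb E\,S\ge\mathbb E\,T/2$. Thus $\mathbb E\,S\ge(K-1)/3$. The selected edges of all the words are disjoint, so $|X|\ge(1-1/K)M/3$. ∎

## 4 Conclusion

For every fixed interaction graph, the threading width is the exponent of the smallest exact linear program. The quadratic-size integrality theorem of Xu, Li and Xu extends, with a different formulation, to the laminar graphs and to no others. Treating gaps as arbitrary pairwise scores can cost a polynomial factor, and the best exponent can be fractional.

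Our lower bounds concern programs whose constraints depend only on $H$ and $n$ and which are exact for all score tables. They do not restrict methods that generate cuts for one objective, or methods that exploit short cores over a small alphabet. They are therefore consistent with RAPTOR's observed performance. Our general upper bound has factors exponential in $M$, and we make no claim about its practical speed.

Three questions remain open. Is $\tau(H)$ always at least a constant multiple of $\mathrm{tw}(G)$? Is there a non-integer exponent between $3$ and $9/2$? Is a logarithmic factor in Theorem 1 ever necessary?

## References

- [Abo Khamis *et al.*, 2020] Abo Khamis, M., Curtin, R., Moseley, B., Ngo, H., Nguyen, X., Olteanu, D., & Schleich, M. 2020. Functional aggregate queries with additive inequalities. *ACM Transactions on Database Systems*, **45**(4).
- [Abo Khamis *et al.*, 2022] Abo Khamis, M., Chichirim, G., Kormpa, A., & Olteanu, D. 2022. The complexity of Boolean conjunctive queries with intersection joins. *Proceedings of PODS*. arXiv:2106.13342.
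- [Aboulker *et al.*, 2019] Aboulker, P., Fiorini, S., Huynh, T., Macchia, M., & Seif, J. 2019. Extension complexity of the correlation polytope. *Operations Research Letters*, **47**(1), 47–51.
- [Akutsu & Miyano, 1999] Akutsu, T., & Miyano, S. 1999. On the approximation of protein threading. *Theoretical Computer Science*, **210**, 261–275.
- [Atserias *et al.*, 2007] Atserias, A., Bulatov, A., & Dalmau, V. 2007. On the power of $k$-consistency. *Proceedings of ICALP*.
- [Bourneuf *et al.*, 2025] Bourneuf, R., Cocquet, J., Tang, C., & Thomassé, S. 2025. A polynomial-time approximation algorithm for complete interval minors. arXiv:2505.05997.
- [Chan *et al.*, 2016] Chan, S.O., Lee, J.R., Raghavendra, P., & Steurer, D. 2016. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, **63**(4).
- [Chekuri & Chuzhoy, 2015] Chekuri, C., & Chuzhoy, J. 2015. Degree-3 treewidth sparsifiers. *Proceedings of SODA*.
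- [Ducoffe *et al.*, 2023] Ducoffe, G., Feuilloley, L., Habib, M., & Pitois, F. 2023. Pattern detection in ordered graphs. arXiv:2302.11619.
- [Faenza *et al.*, 2022] Faenza, Y., Muñoz, G., & Pokutta, S. 2022. New limits of treewidth-based tractability in optimization. *Mathematical Programming*, **191**. arXiv:1807.02551.
- [Kolman & Koutecký, 2015] Kolman, P., & Koutecký, M. 2015. Extended formulation for CSP that is compact for instances of bounded treewidth. *Electronic Journal of Combinatorics*, **22**(4), P4.30.
- [Lee *et al.*, 2015] Lee, J.R., Raghavendra, P., & Steurer, D. 2015. Lower bounds on the size of semidefinite programming relaxations. *Proceedings of STOC*. arXiv:1411.6317.
- [Seymour & Thomas, 1993] Seymour, P.D., & Thomas, R. 1993. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, **58**, 22–33.
- [Xu *et al.*, 2003] Xu, J., Li, M., Kim, D., & Xu, Y. 2003. RAPTOR: optimal protein threading by linear programming. *Journal of Bioinformatics and Computational Biology*, **1**(1), 95–117.
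- [Xu *et al.*, 2004] Xu, J., Li, M., & Xu, Y. 2004. Protein threading by linear programming: theoretical analysis and computational results. *Journal of Combinatorial Optimization*, **8**(4), 403–418.
- [Xu *et al.*, 2005] Xu, J., Jiao, F., & Berger, B. 2005. A tree-decomposition approach to protein structure prediction. *Proceedings of the IEEE Computational Systems Bioinformatics Conference*.
- [Yannakakis, 1991] Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, **43**, 441–466.

## 5 Appendix

We prove Lemma 4. The proof applies the lifting method of [Chan *et al.*, 2016, Lee *et al.*, 2015] to a parity system of the kind used by [Atserias *et al.*, 2007]. A sunflower argument in the style of Erdős and Rado controls the error.

Let $\Gamma=(V,E)$ and $k=\mathrm{tw}(\Gamma)$. If $k\le1$, then $Q(\Gamma,N)$ projects onto a simplex of dimension $N^{k+1}-1$, and extension complexity is at least the dimension. So let $k\ge2$. By projecting onto a component, we may assume that $\Gamma$ is connected. Put $h=|V|\ge k+1$ and $[N]=\{1,\dots,N\}$. All constants below depend only on $\Gamma$.

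### 5.1 A Parity System

Choose bits $b_v$, $v\in V$, with odd sum. Let $\Omega_v$ be the set of 0/1 assignments of parity $b_v$ to the edges at $v$. Give $\Omega=\prod_v\Omega_v$ the uniform distribution. For $z\in\Omega$, let $f(z)$ be the number of edges on which the two ends disagree, minus 1. The odd total parity forces a disagreement, so $0\le f\le|E|$.

**Lemma 6.** *There are $\delta>0$ and $D:\Omega\to\mathbb R$ such that $\mathbb E[Df]\le-1/2$, and $\mathbb E[D\mid z_X]\ge\delta$ for every $X\subseteq V$ with $|X|\le k$.*

*Proof.* We use the theorem of [Seymour & Thomas, 1993]. In a graph of treewidth $k$, one can choose a component $\beta(X)$ of $\Gamma-X$ for every $|X|\le k$, so that $X\subseteq Y$ implies $\beta(Y)\subseteq\beta(X)$.

Given $X$, pick $w\in\beta(X)$. Choose a uniform assignment of bits to $E$ that has parity $b_v$ at every $v\ne w$. Such assignments exist because $\Gamma$ is connected. Let $D_X$ be the density, relative to the uniform distribution, of the induced element of $\prod_{v\in X}\Omega_v$.

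Flipping the bits along a path inside $\beta(X)$ shows that $D_X$ does not depend on $w$. For $X\subseteq Y$ we may use the same $w\in\beta(Y)$ for both sets. Hence $\mathbb E[D_Y\mid z_X]=D_X$. Define
$$D^*=\sum_{|Y|\le k}\ \sum_{W\subseteq Y}(-1)^{|Y\setminus W|}D_W .$$
Averaging over any coordinate in $Y$ cancels the inner sum for $Y$. Möbius inversion then gives $\mathbb E[D^*\mid z_X]=D_X\ge0$ for all $|X|\le k$.

In particular $\mathbb E\,D^*=1$. Since $k\ge2$, and the ends of an edge $uv$ always agree under $D_{\{u,v\}}$, we get $\mathbb E[D^*f]=-1$. Take $\delta=1/(2|E|)$ and $D=D^*+\delta$. ∎

### 5.2 Lifting to $N$ Labels

Choose independent uniform symbols $\phi_v(a)\in\Omega_v$ for all $v\in V$ and $a\in[N]$. For $\xi\in[N]^V$, write $\phi(\xi)=(\phi_v(\xi_v))_{v\in V}$. Let $t^-=\max(0,-t)$.

**Lemma 7.** *There is a constant $C$ such that every $T\subseteq[N]^V$ satisfies*
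$$\mathbb E_\phi\Big(\sum_{\xi\in T}D(\phi(\xi))\Big)^-\le C\,N^{h-k-1}.$$

*Proof.* A *$p$-sunflower* is a set of $p$ labelings that agree on a set $X$ with $|X|\le k$, and differ pairwise at every coordinate outside $X$.

We first show that a family with no $p$-sunflower has at most $(ph)^{k+1}N^{h-k-1}$ members. Suppose that its members agree on a set $X$ with $|X|\le k$, initially empty. A maximal subfamily whose members differ pairwise at every coordinate outside $X$ has fewer than $p$ members. Every labeling in the family agrees with one of these at some coordinate outside $X$. We can therefore fix one more coordinate and keep at least a $1/(ph)$ fraction of the family. After $k+1$ steps at most $N^{h-k-1}$ labelings remain, which proves the bound.

Let $\Lambda=\max|D|$ and $\gamma=\delta^2/(2\Lambda^2)$. Consider a $p$-sunflower, and condition on its symbols on $X$. Its $p$ values $D(\phi(\xi))$ are then independent, each with mean at least $\delta$. By Hoeffding's inequality, their sum is negative with probability at most $e^{-\gamma p}$. The expected negative part of the sum is thus at most $\Lambda e^{-\gamma p}$ per member.

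Partition $T$ by repeatedly removing a largest sunflower, counting a single labeling as a 1-sunflower. When a $p$-sunflower is first removed, the remaining family has no $(p+1)$-sunflower. So at most $((p+1)h)^{k+1}N^{h-k-1}$ members lie in parts of size $p$. The negative part is subadditive, and the lemma holds with
$$C=\Lambda\sum_{p\ge1}((p+1)h)^{k+1}e^{-\gamma p}<\infty .\qquad∎$$

*Proof of Lemma 4.* Suppose that $Q(\Gamma,N)$ has an exact program with $m$ inequalities. For each $\phi$, the value $f(\phi(\xi))$ is an affine function of the edge indicators of $\xi$, and this function is nonnegative on $Q(\Gamma,N)$.

Fix a lift of each labeling $\xi$ to the program. Let $v_i(\xi)$ be its slack in the $i$th inequality, and let $v_0=1$. As in [Yannakakis, 1991], Farkas' lemma gives
$$f(\phi(\xi))=\sum_{i=0}^m u_i(\phi)\,v_i(\xi),\qquad u_i,v_i\ge0 .$$
Discard the terms in which $v_i$ is identically zero, and rescale so that $\max v_i=1$. Then $u_i\le|E|$.

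Multiply by $D(\phi(\xi))$ and average over $\phi$ and a uniform $\xi$. The vector $\phi(\xi)$ is uniform on $\Omega$, so the left side is at most $-1/2$ by Lemma 6. Each $v_i$ is an average of the indicators of its superlevel sets. By Lemma 7, each term on the right is therefore at least $-|E|\,C\,N^{-k-1}$. Hence
$$m+1\ge \frac{N^{k+1}}{2|E|C}.\qquad∎$$
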